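# Sparse Dirichlet Disturbances in Nonlinear Parabolic PDEs: ISS without Integral ISS beyond Quadratic Gradient Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotonicity method for input-to-state stability (ISS) of parabolic equations replaces a Dirichlet disturbance by its supremum. We show that this step cannot be improved in general. On every smooth bounded domain, and under any superquadratic bound on the growth in the gradient, we construct a heat equation with a smooth time-invariant nonlinearity that is exponentially ISS in all $L^p$ norms and integral ISS in none. Its zero-state response to any nonnegative, uniformly continuous disturbance is approximated, for all times, by responses to disturbances that act during an arbitrarily short total time.

The growth condition is sharp. If the nonlinearity is at most quadratic in the gradient, then for well-posed monotone equations ISS in the sup-norm implies an integral ISS estimate in every $L^p$, $p<\infty$, with the initial state measured in the sup-norm. Under incremental exponential stability this is the usual integral ISS. At quadratic growth the integral gain may have to be exponential.

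## I. Introduction

Input-to-state stability (ISS) bounds the state of a control system in terms of the amplitude of a disturbance [1]. Integral ISS (iISS) uses an integral of the disturbance instead, and thus guarantees that pulses of fixed height and short total duration have little effect. For time-invariant ordinary differential equations with locally Lipschitz right-hand sides, ISS implies iISS [2].

Mironchenko, Karafyllis and Krstic [3], [4] showed that a nonlinear parabolic equation with Dirichlet inputs is ISS as soon as it is ISS for constant inputs. Their argument encloses a disturbance $u$ between constants of size $\sup|u|$ and discards all information on its duration and location. Supremum norms also appear in the estimates obtained by spectral methods [5] and by weak maximum principles [6]. *We ask whether the supremum is a limitation of these methods or a property of the equations.*

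For linear systems one can do better. The heat equation with Dirichlet inputs is ISS in $L^2$ with respect to $L^q$ norms in time for $q>4$; see [7], which also treats semilinear systems. Following [8], [9], it was shown in [10] that ISS and iISS coincide for linear systems on reflexive spaces. In [11] this was extended to all Banach spaces for inputs in $L^\infty$. Counterexamples are known for linear systems with continuous inputs on nonreflexive spaces such as $c_0$ (see [11]) and for time-varying ordinary differential equations [12].

*In this paper we show that within the class studied in [3] the supremum cannot be replaced by any integral, even when the state is measured in $L^2$, and we determine the growth in the gradient at which this begins.* We know of no earlier time-invariant parabolic equation that is ISS but not iISS in $L^2$. The example also has no Lyapunov function in pointwise dissipation form. This complements the converse theorems in implication form of [13].

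We proceed in three steps.

In Section III we introduce a family of equations that are *exponentially ISS with a linear gain in every $L^p$ norm*.

In Section IV we prove the main result: for superquadratic members of this family, *a nonnegative, uniformly continuous disturbance can be switched off outside a set of arbitrarily small measure with almost no change in the zero-state response*.

In Section V we show that *quadratic growth excludes this behavior*. There, ISS in the sup-norm yields an integral estimate, with the initial state measured in the sup-norm.

Several ideas come from elsewhere. Amplifying a failure of the mean value property by a lacunary series is Wolff's method for the $p$-Laplacian [14]; see also [15]. Linear equations with small drifts that are singular at the boundary are studied in [16], and their harmonic measure can be singular [17]. Our equation has no singular coefficient, and the disturbance itself creates the drift. Periodic boundary layers are standard in the homogenization of Dirichlet data [18]. Section V uses the classical exponential substitution [19], together with a separation of the boundary contribution in the spirit of [6].

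**Notation.** Throughout, $G\subset\mathbb R^n$, $n\ge1$, is a bounded domain with $C^\infty$ boundary, and $d(z)$ is the distance from $z$ to $\partial G$. Lebesgue and surface measures are written $|\cdot|$; for $n=1$, $\partial G$ carries the counting measure. We write $\|\cdot\|_p$ for the $L^p$ norm, $B_r(z)$ for balls, and $x[t]:=x(t,\cdot)$. The comparison classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are as in [3]. The constant $C$ may change from line to line.

## II. Parabolic equations as monotone control systems

We consider the system
$$
x_t=\Delta x+f(z,x,\nabla x)\ \text{ in }(0,\infty)\times G,\qquad x=u\ \text{ on }\mathbb R_+\times\partial G,\qquad x[0]=x_0. \tag{1}
$$
The state space is $X=C(\overline G)$. The input space $\mathcal U$ consists of the bounded continuous functions on $\mathbb R_+\times\partial G$, with the sup-norm $\|\cdot\|_{\mathcal U}$. The inputs admissible for $x_0$ form the set $\mathcal U(x_0)=\{u\in\mathcal U:u[0]=x_0|_{\partial G}\}$. We use two assumptions, which imply the hypotheses (H1)–(H3) of [3].

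**(A1)** For all $x_0\in X$ and $u\in\mathcal U(x_0)$, problem (1) has a solution in $C(\mathbb R_+\times\overline G)\cap C^{1,2}((0,\infty)\times G)$.

**(A2)** The function $f(z,w,\xi)$ is continuous on $\overline G\times\mathbb R\times\mathbb R^n$ and $C^1$ in $(w,\xi)$. For $w$ in bounded sets, $\partial_wf$ is bounded above uniformly in $(z,\xi)$.

Under (A2) the *comparison principle* holds [4, Proposition 4.1]: for any open $\Omega\subset G$, a classical subsolution stays below a classical supersolution in $(0,T)\times\Omega$ if both are continuous on the closure and they are so ordered on the parabolic boundary. Hence (1) defines a monotone control system, whose transition map we denote by $\phi(t,x_0,u)$.

**Definition II.1.** Let $p\in[1,\infty]$. The following estimates are required for all $t\ge0$ and all admissible data. System (1) is:

- *ISS in $L^p$* if $\|\phi(t,x_0,u)\|_p\le\beta(\|x_0\|_p,t)+\gamma(\|u\|_{\mathcal U})$ for some $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$;
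- *iISS in $L^p$* if for some $\beta\in\mathcal{KL}$ and $\theta,\mu\in\mathcal K_\infty$
$$
\|\phi(t,x_0,u)\|_p\le\beta(\|x_0\|_p,t)+\theta\Big(\int_0^t\mu(\|u[s]\|_\infty)\,ds\Big); \tag{2}
$$
- *$(\infty,p)$-iISS* if (2) holds with $\|x_0\|_\infty$ in place of $\|x_0\|_p$;
- *incrementally exponentially stable in $L^p$* if for some $M,\lambda>0$
$$
\|\phi(t,x_0,u)-\phi(t,x_0',u)\|_p\le Me^{-\lambda t}\|x_0-x_0'\|_p. \tag{3}
$$

Since $G$ is bounded, iISS in $L^p$ implies $(\infty,p)$-iISS.

Let $\rho$ solve $-\Delta\rho=1$ in $G$ with $\rho=0$ on $\partial G$. By Hopf's lemma, $c_1d\le\rho\le c_2d$ with $0<c_1\le1\le c_2$, and $2\rho+|\nabla\rho|^2$ has a positive minimum. Since $-\Delta\sqrt\rho=\frac14(2\rho+|\nabla\rho|^2)\rho^{-3/2}$, there are $c_0>0$ and $\kappa_0\in(0,1]$ with
$$
-\Delta\sqrt\rho-\frac{\kappa_0}{\rho}|\nabla\sqrt\rho|\ge c_0\rho^{-3/2}\quad\text{in }G. \tag{4}
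$$
In particular, for small $\lambda>0$,
$$
e^{-\lambda t}(1+\sqrt\rho)\ \text{ is a supersolution of }\ y_t=\Delta y+\kappa_0\rho^{-1}|\nabla y|. \tag{5}
$$

## III. Input-to-state stability of a family of equations with gradient terms

For a smooth function $m:\mathbb R_+\to\mathbb R_+$ with $m(0)=0$, define
$$
H(z,\xi):=\kappa\int_0^{|\xi|}\frac{m(r)}{1+\rho(z)m(r)}\,dr. \tag{6}
$$
Then $H\ge0$, $H(z,0)=0$ and $|\nabla_\xi H|\le\kappa/\rho$. In the interior $H$ grows at most linearly, while on the boundary its growth is determined by $m$.

**Proposition III.1.** *There are $\kappa\in(0,\kappa_0]$ and $M,\lambda>0$, depending only on $G$, such that for every $m$ the system (1) with $f=H$ satisfies (A1) and (A2). For all $p\in[1,\infty]$ it satisfies (3) and*
$$
\|\phi(t,x_0,u)\|_p\le2Me^{-\lambda t}\|x_0\|_p+|G|^{1/p}\|u\|_{\mathcal U}. \tag{7}
$$

*Proof.* **Step 1: a linear estimate.** Let $b(t,z)$ be bounded and continuous, with $|b|\le\kappa/\rho$. Let $y$ solve $y_t=\Delta y+b\cdot\nabla y$ with zero boundary values and $y[0]=y_0\in C_c^\infty(G)$. We claim that
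$$
\|y[T]\|_p\le Me^{-\lambda T}\|y_0\|_p. \tag{8}
$$
For $p=\infty$ this follows from (5). By interpolation it remains to treat $p=1$.

For small $\lambda>0$ and all $t>0$, the Dirichlet heat kernel $K$ of $G$ satisfies
$$
K(t,z,\zeta)+\sqrt t\,|\nabla_zK(t,z,\zeta)|\le\frac{Ce^{-\lambda t}\,d(\zeta)}{d(\zeta)+\sqrt t}\;t^{-n/2}e^{-|z-\zeta|^2/(Ct)}. \tag{9}
$$
See [20], [21] for $t\le1$; for $t>1$ use the eigenfunction expansion. Put
$$
\omega(s,\zeta):=\min\{1,\ d(\zeta)^{1/2}(T-s)^{-1/4}\},\qquad Q:=\int_0^T\!\!\int_Ge^{\lambda s}\,\omega\,|b\cdot\nabla y|\,d\zeta\,ds<\infty.
$$
Duhamel's formula and (9) give $e^{\lambda T}\|y[T]\|_1\le C(\|y_0\|_1+Q)$.

To bound $Q$, fix $(s,\zeta)$ and write $\delta=d(\zeta)$, $R=T-s$. Since $\int_{G\cap B_r(\zeta)}d^{-1/2}\le Cr^n(\delta+r)^{-1/2}$ for all $r>0$, estimate (9) yields
$$
\int_s^T\!\!\int_G\frac{e^{\lambda(t-s)}|\nabla_zK(t-s,z,\zeta)|}{d(z)^{1/2}(T-t)^{1/4}}\,dz\,dt\le C\int_0^R\frac{\delta\,d\tau}{\tau^{1/2}(\delta+\sqrt\tau)^{3/2}(R-\tau)^{1/4}}\le C\omega(s,\zeta).
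$$
Indeed, if $\delta\ge\sqrt R$, the middle integral is at most $C\delta^{-1/2}R^{1/4}\le C$. Otherwise its parts over $(0,R/2)$ and $(R/2,R)$ are at most $C\delta^{1/2}R^{-1/4}$ and $C\delta R^{-1/2}$, respectively.

At the point $(t,z)$ we have $\omega|b|\le C\kappa\,d(z)^{-1/2}(T-t)^{-1/4}$. Inserting Duhamel's formula for $\nabla y$ into $Q$ therefore gives $Q\le C\kappa(\|y_0\|_1+Q)$, with $C$ depending only on $G$. Choosing $C\kappa\le1/2$ proves (8).

**Step 2: existence.** Assumption (A2) is clear. Define $H_j$ by (6) with $\rho+1/j$ in place of $\rho$. Then $0\le H_j\le H$ and $|\nabla_\xi H_j|\le\min\{j,\kappa/\rho\}$. By (4), for each smooth $\vartheta(t,z)$ with bounded derivatives there is $C_\vartheta$ such that, for $H$ and for every $H_j$,
$$
\vartheta\pm C_\vartheta t\ \text{ and }\ \vartheta\pm C_\vartheta\sqrt\rho\quad\text{are supersolutions }(+)\text{ and subsolutions }(-). \tag{10}
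$$
Fix $T$. Extend the data $(x_0,u)$ to $g\in C([0,T]\times\overline G)$, and take smooth $g_j\to g$ uniformly. As $H_j$ is globally Lipschitz in $\xi$, the contraction principle in $C([0,T],C^1(\overline G))$ gives a solution $x_j$ with nonlinearity $H_j$ and data $g_j$. It is classical in the interior. By (10),
$$
|x_j-\vartheta|\le\|g_j-\vartheta\|_\infty+C_\vartheta\min\{t,\sqrt\rho\}.
$$
Since $H_j\le\kappa|\xi|/\rho$, interior parabolic estimates [19] give a subsequence converging locally in $C^{1,2}$ to a solution with nonlinearity $H$. Taking $\vartheta$ arbitrarily close to $g$ shows that the limit attains the data continuously. It is unique by comparison, and $T$ is arbitrary. Thus (A1) holds.

**Step 3: stability.** If $u$ is admissible for both $x_0$ and $x_0'$, then $x_0-x_0'$ is a uniform limit of functions $y_j\in C_c^\infty(G)$. Apply Step 2 with the data $g_j$ and $g_j-y_j$. The difference of the approximate solutions satisfies an equation as in Step 1, so (8) gives (3) in the limit.

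Finally, let $A=\|u\|_{\mathcal U}$. As in [3], monotonicity gives
$$
\phi(t,\min\{x_0,-A\},-A)\le\phi(t,x_0,u)\le\phi(t,\max\{x_0,A\},A).
$$
Applying (3) to the outer trajectories and the constant solutions $\mp A$ proves (7). ∎

From now on $\kappa$ and $\lambda$ are fixed as in Proposition III.1.

## IV. Response to sparse boundary disturbances

We first build a boundary layer that is very negative at most boundary points, but large at a certain distance from the boundary. The variable $s\ge0$ is the rescaled distance, and $\tau$ is either time or a tangential coordinate. We treat the two cases together:

- *Temporal case:* $\mathcal A=\partial_\tau-\partial_s^2$, $\ D=\partial_s$, $\ v=e^{-s}\cos(2\tau-s)$, $\ \alpha=2$.
- *Spatial case:* $\mathcal A=-\partial_\tau^2-\partial_s^2$, $\ D=(\partial_\tau,\partial_s)$, $\ v=e^{-s}\cos\tau$, $\ \alpha=1$.

In both cases $\mathcal Av=0$ and $|Dv|\le\sqrt2\,e^{-s}$. The *density* of a periodic set is the fraction of a period that it occupies.

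**Proposition IV.1.** *Let $0<\eta\le1/100$ and let $N\ge64/\eta$ be an integer. In either case there are $S>0$ and a smooth function $W$ on $\mathbb R\times\mathbb R_+$, periodic in $\tau$, such that:*

(a) *$|DW|\le11/(1+s)$ and $\mathcal AW<16\eta|DW|^2$;*

(b) *$W\le2N$, $\ W(\cdot,S)\ge\eta N/32$, and $W\to-\infty$ uniformly as $s\to\infty$;*

(c) *the closed set $\mathcal T:=\{\tau:W(\tau,0)\ge-\eta N/8\}$ has density at most $e^{-\eta^2N/128}$.*

*Proof.* Choose an integer $\Lambda\ge4$ such that $\sigma:=36\Lambda^{-1/2}$ satisfies $\sigma\ln\Lambda\le\eta/32$. In particular $\sigma\le1$. Put $q=1+s$ and
$$
v_k:=v(\Lambda^{-\alpha k}\tau,\Lambda^{-k}s),\qquad w_k:=v_k-\eta v_k^2,\qquad W:=\sum_{k=1}^Nw_k-\sigma\ln q+\frac{\eta N}8.
$$

(a) Since $Dw_k=(1-2\eta v_k)Dv_k$, we have
$$
\mathcal Aw_k=2\eta|Dv_k|^2\le8\eta|Dw_k|^2,\qquad q|Dw_k|\le9\min\{q\Lambda^{-k},\ \Lambda^k/q\}.
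$$
Let $k_*$ be an integer nearest to $\log_\Lambda q$, and set $w_{k_*}=0$ if $k_*\notin[1,N]$. Summing two geometric series gives $\sum_{k\ne k_*}|Dw_k|\le\sigma/q$. Hence $q|DW|\le9+2\sigma\le11$ and $|Dw_{k_*}|\le|DW|+2\sigma/q$. As $\mathcal A(-\ln q)=-q^{-2}$,
$$
\mathcal AW\le8\eta\Big(2|DW|^2+\frac{9\sigma^2}{q^2}\Big)-\frac\sigma{q^2}<16\eta|DW|^2.
$$

(b) The upper bound and the limit follow from $w_k\le1$. At $S=\Lambda^{N+1}-1$ we have $\sum_k|w_k|\le2$ and $\sigma\ln q\le\eta N/16$. Thus $W(\cdot,S)\ge\eta N/16-2\ge\eta N/32$.

(c) Write $w_k(\tau,0)=y_k(\tau)-\eta/2$, where $y_k=\cos\omega_k\tau-\frac\eta2\cos2\omega_k\tau$ and $\omega_k\ge4\omega_{k+1}$. Then $\mathcal T=\{\sum_ky_k\ge\eta N/4\}$.

Every nonempty product of distinct $y_k$ has mean zero, because $\omega_k>2\sum_{i>k}\omega_i$. Since $|y_k|\le2$, convexity gives $e^{\nu y_k}\le\cosh2\nu+\frac12y_k\sinh2\nu$. The mean of $\exp(\nu\sum_ky_k)$ is therefore at most $(\cosh2\nu)^N\le e^{2\nu^2N}$. Markov's inequality with $\nu=\eta/16$ proves (c). ∎

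We can now state the main result.

**Theorem IV.2.** *Let $h:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $\limsup_{r\to\infty}h(r)/r^2=\infty$. There is $H\in C^\infty(\overline G\times\mathbb R^n)$ with $0\le H(z,\xi)\le h(|\xi|)$ for which system (1) with $f=H$ has the following properties.*

(i) *It satisfies (A1), (A2), and the estimates (3) and (7) for all $p\in[1,\infty]$.*

(ii) *Let $u\in\mathcal U(0)$ be nonnegative and uniformly continuous, and let $\varepsilon>0$. There is $\tilde u\in\mathcal U(0)$ with $0\le\tilde u\le u$ such that*
$$
0\le\phi(t,0,u)(z)-\phi(t,0,\tilde u)(z)\le\varepsilon\qquad\text{whenever }t\ge0,\ d(z)\ge\varepsilon,
$$
*and $\tilde u$ vanishes outside a set $I\times\Gamma\subset\mathbb R_+\times\partial G$ with $|I|\le\varepsilon$. If $n\ge2$, we can also require $|\Gamma|\le\varepsilon$.*

We call an input with these support properties *$\varepsilon$-sparse*.

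*Proof.* **Step 1: the nonlinearity.** Choose positive $r_j\uparrow\infty$ with $h(r_j)\ge2^{j+3}j^3r_j^2$, and put $\ell_j=1/(2jr_j)$. Let $m_j$ be smooth and supported in $[r_j,2j/\ell_j]$, with $0\le m_j\le1/\ell_j$ and $m_j=1/\ell_j$ on $[1/(j\ell_j),j/\ell_j]$. Then $\int m_j\le2^{-j}h(r_j)$.

The locally finite sum $m=\sum_{j\ge1}m_j$ vanishes near zero and satisfies $\int_0^rm\le h(r)$. Hence (6) defines a smooth $H$ with $0\le H\le h(|\xi|)$, and (i) follows from Proposition III.1. Moreover,
$$
\ell_j^2H(z,\xi/\ell_j)\ge\frac\kappa{c_2}\cdot\frac{|\xi|-1/j}{1+s}\qquad\text{if }d(z)=\ell_js,\ |\xi|\le j. \tag{11}
$$

**Step 2: reduction to a thin layer.** Let $A=\|u\|_{\mathcal U}$, $x=\phi(\cdot,0,u)$ and $\delta>0$. Take $W$ from Proposition IV.1 with $\eta=\kappa/(200c_2)$, and put $Y=-e^{-\eta W}$. By (a),
$$
\mathcal AY=\eta e^{-\eta W}\big(\mathcal AW+\eta|DW|^2\big)<17\eta|DW|\,|DY|\le\frac\kappa{c_2}\cdot\frac{|DY|}{1+s}. \tag{12}
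$$
By (b) and (c), we can fix $N$ and $S'>S$ so that $\mathcal T$ has density at most $\delta$ and
$$
Y<0,\qquad Y(\cdot,S)\ge-\delta,\qquad Y(\cdot,S')\le-A,\qquad Y(\tau,0)\le-A\ \text{ for }\tau\notin\mathcal T. \tag{13}
$$
By periodicity, (12) holds with a uniform margin on $\mathbb R\times[0,S']$.

Extending and mollifying $u$, we obtain a smooth $\vartheta\le A$ on $\mathbb R_+\times\overline G$ with bounded derivatives, such that $u-\delta\le\vartheta\le u$ on $\partial G$ and $-\delta\le\vartheta[0]\le0$. By (10), $x\le\vartheta+\delta+C_\vartheta\sqrt\rho$.

Below, $\ell=\ell_j$ with $j$ large, so that $x\le\vartheta+2\delta$ on $\{d=\ell S\}$. Suppose that $0\le\tilde u\le u$ and that $\tilde x=\phi(\cdot,0,\tilde u)\ge0$ satisfies
$$
\tilde x\ge\vartheta-\delta\quad\text{on }\mathbb R_+\times\{d=\ell S\}. \tag{14}
$$
Since $x-3\delta$ solves the same differential equation as $x$, comparison then gives
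$$
x-3\delta\le\tilde x\le x\quad\text{on }\mathbb R_+\times\{d\ge\ell S\}. \tag{15}
$$

**Step 3: thinning in time.** Use the temporal profile. Choose a continuous periodic $\chi:\mathbb R\to[0,1]$, of period at most $1$, that equals $1$ on $\ell^2\mathcal T$ and is positive on a set of density at most $2\delta$. This set has measure at most $4\delta$ in each unit interval. Put $\tilde u=\chi u$ and
$$
y(t,z):=\vartheta(t,z)+Y\big(t/\ell^2,\ d(z)/\ell\big),\qquad d(z)\le\ell S'.
$$
Near $\partial G$ the function $d$ is smooth and $|\nabla d|=1$. Hence, uniformly as $j\to\infty$,
$$
\ell^2(y_t-\Delta y)=\mathcal AY+O(\ell),\qquad\ell|\nabla y|=|DY|+O(\ell). \tag{16}
$$
By (11) and (12), $y$ is a subsolution for large $j$.

By (13), $y\le0$ at $t=0$, on $\{d=\ell S'\}$, and on $\partial G$ when $t\notin\ell^2\mathcal T$. On $\partial G$ at the remaining times, $y\le u=\tilde u$. Thus $y\le\tilde x$ by comparison. This gives (14), and therefore (15).

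**Step 4: thinning in space, for $n\ge2$.** Use the spatial profile. For small $r$, cover $\partial G$ by at most $Cr^{1-n}$ balls $B_{r/2}(z_i)$ with $z_i\in\partial G$. Let $e_i$ be a unit tangent vector at $z_i$. Let $k_i$ be a smooth function with values in $[0,1]$, equal to $0$ on $B_r(z_i)$ and to $1$ outside $B_{2r}(z_i)$. In $G\cap B_{2r}(z_i)\cap\{d<\ell S'\}$ put
$$
y_i:=\vartheta-Ak_i(z)+Y\big(e_i\cdot z/\ell,\ d(z)/\ell\big).
$$
There $|e_i\cdot\nabla d|\le Cr$. So for $\ell\le r$ the relations (16) hold for $y_i$, with errors $O(r+\ell/r)$. Taking first $r$ small and then $j$ large makes every $y_i$ a subsolution.

Let $\Gamma_i=\{z\in\partial G\cap\overline{B_{2r}(z_i)}:e_i\cdot z\in\ell\mathcal T\}$. Projection onto the tangent plane shows that $|\Gamma_i|\le C\delta r^{n-1}$ for large $j$, with $C$ depending only on $G$. Hence there is a continuous $\psi:\partial G\to[0,1]$ that equals $1$ on $\bigcup_i\Gamma_i$ and satisfies $|\{\psi>0\}|\le C\delta$.

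Put $\tilde u=\psi u$. The boundary inequalities of Step 3 hold again, and $y_i\le0$ on $\partial B_{2r}(z_i)$. Thus $y_i\le\tilde x$. The balls $B_r(z_i)$ cover $\{d=\ell S\}$, so (14) and (15) follow.

**Step 5: iteration.** We measure errors in the sup-norm on $\mathbb R_+\times\{d\ge\varepsilon\}$. If $n=1$, let $u_0=u$. Otherwise let $u_0=\psi u$ be given by Step 4, with error at most $\varepsilon/2$ and $|\{\psi>0\}|\le\varepsilon$.

Given $u_i$, Step 3 provides $\chi_i$ such that passing from $u_i$ to $\chi_iu_i$ causes an error of at most $2^{-i-2}\varepsilon$, and $|\{\chi_i>0\}\cap[i,i+1]|\le2^{-i-1}\varepsilon$. Define the uniformly continuous input
$$
u_{i+1}:=u_i\cdot\max\big\{\chi_i(t),\ \min\{1,\,i-t\}\big\}.
$$
It lies between $\chi_iu_i$ and $u_i$, so by monotonicity it obeys the same error bound. It equals $u_i$ for $t\le i-1$ and $\chi_iu_i$ for $t\ge i$.

The sequence $(u_i)$ is thus eventually constant on bounded time intervals. Its limit $\tilde u$ is continuous and $\varepsilon$-sparse. By causality, the total error is at most $\varepsilon$. ∎

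**Corollary IV.3.** *For the system of Theorem IV.2 and every $p\in[1,\infty]$:*

(i) *The gain in (7) is optimal even among sparse inputs. If an ISS estimate with gain $\gamma$ holds for all $\varepsilon$-sparse inputs, for some $\varepsilon>0$, then $\gamma(A)\ge|G|^{1/p}A$ for all $A$.*

(ii) *The system is not $(\infty,p)$-iISS, and hence not iISS in $L^p$.*

(iii) *No ISS estimate holds with $\|u\|_{\mathcal U}$ replaced by the norm of $L^q(\mathbb R_+,L^r(\partial G))$ if $q<\infty$, or if $n\ge2$ and $r<\infty$.*

(iv) *There are no $V:X\to\mathbb R_+$ and $\alpha,\mu\in\mathcal K$ such that all solutions satisfy*
$$
V(x[t])-V(x_0)\le\int_0^t\big(\mu(\|u[s]\|_\infty)-\alpha(\|x[s]\|_p)\big)\,ds.
$$

*Proof.* For $u=A\min\{t,1\}$, estimate (3) gives $\phi(t,0,u)\to A$ uniformly. So for all small $\varepsilon$ there is an $\varepsilon$-sparse $\tilde u$ with $0\le\tilde u\le A$ and
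$$
\liminf_{t\to\infty}\|\phi(t,0,\tilde u)\|_p\ge(A-\varepsilon)\,|\{d\ge\varepsilon\}|^{1/p}.
$$
On the other hand, $\int_0^\infty\mu(\|\tilde u[s]\|_\infty)\,ds\le\varepsilon\mu(A)$, and the norm in (iii) is at most $A|I|^{1/q}|\Gamma|^{1/r}$. Letting $\varepsilon\to0$ proves (i)–(iii). For a fixed small $\varepsilon$, the inequality in (iv) would force $V(x[t])\to-\infty$. ∎

**Example IV.4.** The proof of Theorem IV.2(ii) uses only (6) and (11). The choice $m(r)=r^2$ satisfies (11) with $\ell_j=j^{-2}$. Hence properties (i) and (ii) of the theorem, and Corollary IV.3, hold for the equation of cubic growth
$$
x_t=x_{zz}+\kappa\int_0^{|x_z|}\frac{r^2\,dr}{1+\frac12z(1-z)r^2},\qquad z\in(0,1).
$$

## V. Integral ISS of equations with quadratic growth

We now show that the condition on $h$ in Theorem IV.2 cannot be relaxed. The growth of $f$ in the state remains unrestricted.

For $g\ge0$ on $\mathbb R\times\partial G$, put $\langle g\rangle:=\sup_s\int_s^{s+1}\!\int_{\partial G}g$. If $g$ is bounded, continuous and zero for $t\le-1$, let $\mathcal Pg$ be the solution of the heat equation that has boundary values $g$ and vanishes for $t\le-1$.

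**Proposition V.1.** *There is $C_0$, depending only on $G$, such that for all such $g$ and all convex $\Theta\in\mathcal K_\infty$,*
$$
\Theta(\mathcal Pg)\le C_0\langle\Theta(g)\rangle\rho^{-n-1}.
$$

*Proof.* By Jensen's inequality, $\Theta(\mathcal Pg)\le y:=\mathcal P(\Theta(g))$. Let $\varphi>0$ be the first Dirichlet eigenfunction, with eigenvalue $\lambda_1$. Green's formula gives
$$
\frac d{dt}\int_Gy\varphi=-\lambda_1\int_Gy\varphi+\int_{\partial G}\Theta(g)|\nabla\varphi|,
$$
first for smooth data and then by approximation. Thus $\int_Gy[t]\varphi\le C\langle\Theta(g)\rangle$.

With $r=d(z)/2$, the local bound for the heat equation reads $y(t,z)\le Cr^{-n-2}\int_{t-r^2}^t\int_{B_r(z)}y$. Since $\varphi\ge r/C$ on $B_r(z)$, the claim follows. ∎

**Theorem V.2.** *Assume (A1), (A2) and*
$$
|f(z,w,\xi)|\le c(|w|)(1+|\xi|^2),
$$
*where $c>0$ is continuous and nondecreasing. Suppose that (1) is ISS in $L^\infty$. Then there are $\beta_1\in\mathcal{KL}$ and $\theta,\mu\in\mathcal K_\infty$ such that*
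$$
|\phi(t,x_0,u)(z)|\le\beta_1(\|x_0\|_\infty,t)+\theta(E)+\ln\big(1+C_0E\rho(z)^{-n-1}\big), \tag{17}
$$
*where $E=\sup_{s\ge0}\int_s^{s+1}\!\int_{\partial G}\mu(|u|)$.*

*In particular, (1) is $(\infty,p)$-iISS for every $p<\infty$. If it is also incrementally exponentially stable in such an $L^p$, then it is iISS in $L^p$.*

By [3], the ISS hypothesis needs to be checked only for constant inputs.

*Proof.* **Step 1: a change of variables.** Put
$$
\Psi(w):=\int_0^w\exp\Big(\int_0^yc\Big)dy,\qquad F:=\Psi''\circ\Psi^{-1}.
$$
The function $F$ is nondecreasing, and $\Psi^{-1}$ is $1$-Lipschitz. If $V\ge0$ satisfies
$$
V_t-\Delta V\ge F(V), \tag{18}
$$
then $y=\Psi^{-1}(V)$ satisfies $y_t-\Delta y\ge c(y)(1+|\nabla y|^2)$. Hence $y$ is a supersolution of (1), and $-y$ is a subsolution.

Choose a convex $\Theta\in\mathcal K_\infty$ with $\Theta(s)\ge e^s-1$ for $s\ge0$ and $\Theta(s)\ge F(2s)^{n+1}$ for $s\ge1$. Put $\mu_0=\Theta\circ\Psi$.

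Let $x=\phi(\cdot,x_0,u)$. Extend $u$ continuously to negative times, with $u=0$ for $t\le-1$, and define
$$
P:=\mathcal P(\Psi(|u|)),\qquad Z(t):=\max_{\overline G}\big(\Psi(|x[t]|)-P[t]\big),\qquad J_a:=\langle\mu_0(|u|)\mathbf 1_{\{|u|>a\}}\rangle.
$$
With $P_a:=\mathcal P\big((\Psi(|u|)-\Psi(a))^+\big)$, Proposition V.1 gives
$$
P\le\Psi(a)+P_a,\qquad P_a\le\Theta(P_a)\le C_0J_a\rho^{-n-1}. \tag{19}
$$

**Step 2: descent from one level.** Let $\beta,\gamma$ be the functions in the ISS estimate. For $r>0$ define $a=a(r)$ by $\Psi(2\gamma(5a))+2a=r/2$. Put $R=\beta(2r,0)+\gamma(2r)$ and $B(r)=\Psi(R)+2r$. Both $a$ and $B$ belong to $\mathcal K_\infty$.

*Claim. There are $\delta\in(0,1]$ and $T\ge1$, depending only on $r$ and the system, such that $J_a\le\delta$ and $Z(t_0)\le r$ imply*
$$
Z(t)\le B(r)\ \text{ for }t\ge t_0,\qquad Z(t)\le r/2\ \text{ for }t\ge t_0+T.
$$

We count time from $t_0$. Let $\bar u(t)=4a+re^{-t}\le2r$ and $x_\pm=\phi(\cdot,\pm\bar u(0),\pm\bar u)$. By ISS, $|x_\pm|\le R$. Applying ISS again once $re^{-t}\le a$, we find $T\ge1$ with
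$$
re^{-t}\le a\quad\text{and}\quad|x_\pm|\le2\gamma(5a)\qquad\text{for }t\ge T. \tag{20}
$$
The functions $y=e^{c(R)(\bar u\mp x_\pm)}-1$ vanish on the parabolic boundary and satisfy $y_t-\Delta y\le c(R)^2e^{c(R)(2r+R)}$. They are therefore bounded above by a multiple of $\rho$. Hence, for some $C_1=C_1(r)$,
$$
\pm x_\pm\ge\bar u-C_1\rho. \tag{21}
$$

In the strip $\{\rho<\rho_2\}$, with $\rho_2\le1$, consider
$$
V:=P+re^{-t}+\Psi(R+1)\sqrt{\rho/\rho_2}.
$$
By (4), $V_t-\Delta V\ge c_0\rho^{-3/2}-r$. Also $V\le C_2+P_a$, where $C_2=\Psi(a)+r+\Psi(R+1)\ge1$. Distinguishing the cases $P_a\le C_2$ and $P_a>C_2$, and using (19) with $J_a\le1$, we obtain
$$
F(V)\le F(2C_2)+C_0^{1/(n+1)}\rho^{-1}.
$$
So (18) holds in the strip if $\rho_2=\rho_2(r)$ is small.

Next choose $\rho_1<\rho_2$, and then $\delta\le1$, such that
$$
C_1\rho_1\le a,\qquad\Psi(R+1)\sqrt{\rho_1/\rho_2}\le a,\qquad C_0\delta\rho_1^{-n-1}\le a.
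$$
On $\Omega=\{\rho\ge\rho_1\}$ we then have $P\le\Psi(a)+a$. In particular, $|x[0]|\le2a+r\le\bar u(0)\le R$ on $\Omega$.

Consider an interval $[0,t^*]$ on which $|x|\le R+1$ in $\Omega$. The inequality $\Psi(|x|)\le V$ holds on the parabolic boundary of the strip, and so throughout the strip. On $\{\rho=\rho_1\}$ it gives
$$
|x|\le3a+re^{-t}=\bar u-a.
$$
By (21) and comparison in $\Omega$, we get $x_-\le x\le x_+$, and thus $|x|\le R$ in $\Omega$. By continuity, these conclusions hold for all times.

Using $V$ outside $\Omega$ and $x_\pm$ inside, we arrive at
$$
Z(t)\le\max\big\{re^{-t}+a,\ \Psi(\|x_+[t]\|_\infty),\ \Psi(\|x_-[t]\|_\infty)\big\}.
$$
Together with (20), this proves the claim.

**Step 3: choice of the gain.** Let $a_k,\delta_k,T_k$ correspond to $r=2^k$, $k\in\mathbb Z$. Since $a_k\to\infty$, there is $\mu\in\mathcal K_\infty$ with $\mu\ge\mu_0$ and with $\mu\ge(k/\delta_k)\mu_0$ on $[a_k,\infty)$ for every $k\ge1$.

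Put $E_k=k$ for $k\ge1$ and $E_k=2^k\min\{\delta_k,\dots,\delta_0\}$ for $k\le0$. This sequence is nondecreasing. With $E':=\langle\mu(|u|)\rangle$, the inequality $E'\le E_k$ implies $J_{a_k}\le\delta_k$. So the claim applies at every level
$$
2^k\ge r_*(E'):=\inf\{2^i:E'\le E_i\}.
$$
The function $r_*$ is finite and nondecreasing, and it tends to zero at zero.

If $\Psi(\|x_0\|_\infty)\le2^l$, then $Z(0)\le2^l$. Repeated use of the claim gives
$$
Z(t)\le B(2^k)+B(r_*(E'))\qquad\text{for }k\le l,\quad t\ge\sum_{k<i\le l}T_i.
$$
Take the infimum of the first term over the allowed pairs $(k,l)$. It is nondecreasing in $\|x_0\|_\infty$ and nonincreasing in $t$, and it tends to zero as $\|x_0\|_\infty\to0$ or $t\to\infty$. It therefore has a $\mathcal{KL}$ majorant, and
$$
Z(t)\le\beta_1(\|x_0\|_\infty,t)+\theta(E')
$$
for some $\theta\in\mathcal K_\infty$. Finally, $|x|\le Z+P$, and $e^P-1\le C_0E'\rho^{-n-1}$ by Proposition V.1. The extension of $u$ can be chosen with $E'$ arbitrarily close to $E$. This proves (17).

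**Step 4: integral ISS.** For $p<\infty$, the $L^p$ norm of the last two terms of (17) is a $\mathcal K_\infty$ function $\theta_p(E)$. By causality, we may let $u$ drop to zero arbitrarily quickly after time $t$. Hence $E$ may be replaced by $|\partial G|\int_0^t\mu(\|u[s]\|_\infty)\,ds$, which gives $(\infty,p)$-iISS.

Now assume (3). Let $x_0'=\phi(1,0,u(\cdot-1))$, using the extended input. Then $u\in\mathcal U(x_0')$, and (17) gives $\|\phi(t,x_0',u)\|_p\le\theta_p(E')$ for all $t\ge0$. By (3),
$$
\|\phi(t,x_0,u)\|_p\le Me^{-\lambda t}\|x_0\|_p+(M+1)\theta_p(E').
$$
Letting $E'\to E$ and using causality again proves iISS in $L^p$. ∎

Theorem V.2 and Corollary IV.3 together locate the threshold exactly.

**Corollary V.3.** *Let $h:\mathbb R_+\to\mathbb R_+$ be nondecreasing and let $p\in[1,\infty)$. Let $\mathcal S_h$ be the class of systems (1) that satisfy (A1), (A2), are ISS in $L^\infty$, and obey $|f(z,w,\xi)|\le c(|w|)(1+h(|\xi|))$ for some continuous nondecreasing $c>0$. The following are equivalent:*

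(i) *$h(r)=O(r^2)$ as $r\to\infty$.*

(ii) *Every system in $\mathcal S_h$ is $(\infty,p)$-iISS.*

(iii) *Every system in $\mathcal S_h$ that is incrementally exponentially stable in $L^p$ is iISS in $L^p$.*

At the threshold, the $L^q$ estimates of the linear heat equation can already fail.

**Proposition V.4.** *Let $f=H$ be given by (6) with $m(r)=r$, so that $0\le H\le|\xi|^2$, and let $p\in[1,\infty)$. Then (2) holds with $\mu(s)=e^s-1$. There is $\nu>0$ such that every $\mu$ for which (2) holds satisfies $\mu(s)\ge e^{\nu s}$ for large $s$.*

*Proof.* For $x_0=0$, the function $y=\ln(1+\mathcal P(e^{|u|}-1))$ solves $y_t=\Delta y+|\nabla y|^2$, so $|x|\le y$. Proposition V.1 and Step 4 above give the first assertion.

For the second, note that at $d(z)=\ell s$,
$$
\ell^2H(z,\xi/\ell)\ge\frac{\kappa|\xi|^2}{2(1+c_2s|\xi|)}.
$$
Take the temporal profile $W$ with $\eta=\kappa/(400c_2)$, and $S'>S$ with $W(\cdot,S')\le0$. For $|\xi|=|DW|$, the right-hand side is at least $16\eta|DW|^2$. As in (16), it follows that
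$$
W(t/\ell^2,d/\ell)-2Ne^{-t}
$$
is a subsolution in $\{d<\ell S'\}$ for small $\ell$.

Let $u=2N(1-e^{-t})\chi(t)$. Here $\chi$ is continuous with values in $[0,1]$, equals $1$ on $\ell^2\mathcal T$, and is positive on a set of measure at most $4e^{-\eta^2N/128}$ in each unit interval. By comparison, $x=\phi(\cdot,0,u)$ satisfies $x\ge\eta N/64$ on $\{d=\ell S\}$ for $t\ge t_0:=\ln(128/\eta)$. Then (5) gives
$$
x\ge\frac{\eta N}{64}\Big(1-e^{-\lambda(t-t_0)}(1+\sqrt\rho)\Big)\qquad\text{on }\{d\ge\ell S\},\quad t\ge t_0.
$$
Choose $\ell=\ell(N)$ so that also $\ell S\to0$. For a fixed large integer $T$ we obtain $\|x[T]\|_p\to\infty$ as $N\to\infty$. Estimate (2) then forces $4T\mu(2N)e^{-\eta^2N/128}\to\infty$. Since $\mu$ is increasing, the assertion follows. ∎

## VI. Conclusions

We have constructed equations in the class of [3] for which disturbances of arbitrarily short total duration are as harmful as constant ones. For these equations the bound given by monotonicity is optimal both in its gain and in its input norm. Such equations exist under every superquadratic bound on the growth in the gradient. Under quadratic growth, a sup-norm test with constant inputs already yields an integral estimate, although the gain may have to grow exponentially.

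Theorem V.2 measures the initial state in the sup-norm unless incremental stability is assumed. We have not decided whether ISS in $L^p$ alone implies iISS in $L^p$ for all equations of quadratic growth. We have also not treated principal parts with variable coefficients.
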